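# The Weight That Elastic I-optimal Designs Place Outside the Region of Interest

Claude

*Autonomous unpublished manuscript*

## Abstract

An Elastic I-optimal design for a generalized linear model may put runs at settings where no prediction is wanted. We determine how much weight goes there, where it goes, and what it gains. For tensor-product polynomial predictors of degree $n$ on a cube, with prediction on a sub-box, the weight outside the sub-box is $(\gamma+o(1))\log n/n$. The constant $\gamma$ is an explicit integral over the faces of the sub-box. This weight is spread evenly over the logarithmic scales of distance between $1/n$ and $1$. The minimal integrated variance has a three-term expansion whose relative second term is $\gamma\log^2n/(2n)$. Although the outside weight vanishes, forbidding it costs a constant factor, which is $2^d$ for uniform prediction on $[0,1]^d\subset[-1,1]^d$ with constant variance. The proofs match an explicit design with a dual bound to relative error $O(1/n)$.

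*Keywords:* Bernstein–Szegő weight; Integrated variance; Large degree; Region of interest

## 1 Introduction

Generalized linear models (GLMs) are often fitted in order to predict on only part of the region where experiments can be run. The experimenter must then decide whether to spend any runs on the rest of that region.

Let the response $Y(x)$ at $x\in\Omega\subset\mathbb R^d$ have mean $h^{-1}(\eta(x))$ and variance $\sigma^2(x)$, where $h$ is the link and $\eta=\beta^Tg$. Put $v=(\mathrm dh^{-1}/\mathrm d\eta)^2$ and $w=v/\sigma^2$. A design is a probability measure $\xi$ on $\Omega$. For a prediction measure $F$, Li and Deng (2018) studied the Elastic I (EI) criterion

$$\mathrm{EI}(\xi)=\operatorname{tr}\big(\mathsf A\,\mathsf I(\xi)^{-1}\big),\qquad \mathsf I(\xi)=\int w\,gg^T\mathrm d\xi,\qquad \mathsf A=\int v\,gg^T\mathrm dF .$$

One of their examples takes $\Omega=[-1,1]^d$ and $F$ uniform on $\Omega_C=[0,1]^d$. They note that optimal support points may fall outside $\Omega_C$, and they list this as a possible drawback. We ask how much weight an optimal design puts there, and how that weight is arranged.

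A natural regime for this question is polynomial regression of large degree. Kiefer and Studden (1976) studied it on an interval, and Studden (1977) considered integrated variance there. In several variables, D-optimal designs converge to the equilibrium measure (Bloom et al. 2010; Berman et al. 2011). Huang (2026) obtains the local limit of the reproducing kernel of a fixed design density, including for tensor-product degree. Hoel and Levine (1964) and Bos et al. (2021) treat the opposite problem of predicting at a point where one cannot sample. First-order limits do not resolve a part of the design whose mass tends to zero. To our knowledge, neither the size nor the shape of that part has been determined, even for one factor.

The contribution of this work is a second-order theory that does so, for any number of factors and any smooth link.

1. We expand the minimal EI value to relative error $O(1/n)$ (Theorem 1).
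2. We find the exact asymptotic weight outside $\Omega_C$, its distribution along the faces of $\Omega_C$, and its distribution in distance from them (Theorem 2).
3. For one factor, we show that this vanishing weight is carried by at least a constant multiple of $n$ support points (Theorem 3).

The leading term in Theorem 1 is a square-root allocation rule of a familiar kind (compare Studden 1977; Müller 1984). Our claim of novelty concerns what lies beyond it.

The tools are the Bernstein–Szegő formula (Szegő 1975) and the usual duality for linear criteria (Pukelsheim 2006). Logarithmic surface terms are known for operators with discontinuous symbols (Landau and Widom 1980; Sobolev 2013). Our constant $1/(2\pi^2)$ per edge also occurs in the number variance of Dyson and Mehta (1963). In those works the underlying measure is given, whereas here it is optimized and degenerates as $n$ grows.

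Section 2 sets up the criterion. Section 3 constructs two weight functions for one factor, and Section 4 uses them to obtain the main results. Section 5 gives examples and Section 6 a discussion. All proofs are in the Appendix.

## 2 The EI-Optimality Criterion on a Subregion

Throughout, $d$ is fixed, $n\to\infty$ and $N=n+\frac12$. We assume the following.

- The experimental region is $\Omega=[-1,1]^d$. The vector $g$ is a basis of $\mathcal P_n$, the polynomials of degree at most $n$ in each variable.
- The nominal predictor $\eta$ is a fixed polynomial, and $v,w$ are positive and $C^2$ on $\Omega$.
- The region of interest $\Omega_C\subseteq\Omega$ is a closed axis-parallel box with nonempty interior. The measure $F$ has density $f1_{\Omega_C}$, where $f$ is positive and $C^2$ on $\Omega$.

Set $\mathrm{EI}(\xi)=\infty$ if $\mathsf I(\xi)$ is singular. Since $\mathsf A$ is positive definite, $V_n=\min_\xi\mathrm{EI}(\xi)$ is attained. The efficiency of $\xi$ is $V_n/\mathrm{EI}(\xi)$.

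**Definition 1.** Let $\rho(x)=\prod_i\big(\pi\sqrt{1-x_i^2}\big)^{-1}$ be the arcsine density, and put

$$G=\sigma\sqrt{f/\rho},\qquad H=\int_{\Omega_C}\sigma\sqrt{f\rho}\,\mathrm dx .$$

A $(d-1)$-dimensional face of $\Omega_C$ is *free* if it is not contained in $\partial\Omega$. The *boundary measure* $\Gamma$ is carried by the free faces. On a free face orthogonal to the $i$th axis it is

$$\mathrm d\Gamma=\frac{G(x)}{2\pi^2H}\prod_{j\ne i}\frac{\mathrm dx_j}{\pi\sqrt{1-x_j^2}} .$$

For $d=1$ the product is a unit point mass. The total mass of $\Gamma$ is denoted by $\gamma$.

Thus $\gamma>0$ exactly when $\Omega_C\neq\Omega$. To locate the weight of a design, we will change the price of runs outside $\Omega_C$. For a finite measure $\nu$ on $\Omega$, let

$$K_\nu(x)=\sup_{p\in\mathcal P_n}\Big\{2p(x)-\int p^2\mathrm d\nu\Big\}=\sup_{p\in\mathcal P_n,\ p(x)\ne0}\frac{p(x)^2}{\int p^2\mathrm d\nu}. \tag{1}$$

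With $u=1/w$ and a positive bounded function $c$, define

$$J_c(\nu)=\int K_\nu\,v\,\mathrm dF+N^d\int u\,c\,\mathrm d\nu .$$

**Lemma 1.** *For every design, $\mathrm{EI}(\xi)=\int K_{w\xi}\,v\,\mathrm dF$ and*

$$\min_{t>0}J_c(tw\xi)=2\Big(N^d\,\mathrm{EI}(\xi)\int c\,\mathrm d\xi\Big)^{1/2}.$$

*For $c=1$ and $\mathrm{EI}(\xi)<\infty$, the minimum is at $t=(\mathrm{EI}(\xi)/N^d)^{1/2}$.*

## 3 Weight Functions for One Factor

Write $x=\cos\theta$ with $\theta\in[0,\pi]$, so that the arcsine law becomes $\mathrm dm=\mathrm d\theta/\pi$. Functions of $\theta$ are extended to be even and $2\pi$-periodic. The letter $C$ denotes constants independent of $n$ and of the points involved.

### 3.1 Properties of the Reproducing Kernel

Let $R$ be a positive cosine polynomial of degree at most $n$, and let $\psi=\log R$. Define

$$\omega(\theta)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\frac{\psi(\theta+t)-\psi(\theta)}{4\sin^2(t/2)}\,\mathrm dt,\qquad \Theta(\theta)=N\theta+\int_0^\theta\omega, \tag{2}$$

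$$D(\theta,\phi)=\frac{\sin(\Theta(\theta)-\Theta(\phi))}{2\sin\frac{\theta-\phi}2}+\frac{\sin(\Theta(\theta)+\Theta(\phi))}{2\sin\frac{\theta+\phi}2},\qquad Tk(\theta)=\int D(\theta,\phi)^2k(\phi)\,\mathrm dm(\phi).$$

A *$B$-factor at $\theta$* is a function $P(\phi)=\exp\{p(\phi-\theta)+B(\phi-\theta)^2\}$ with $|p|\le B$. These factors let us handle GLM weights that are not products. If $S$ is positive and $C^2$ on $[0,\pi]^d$, Taylor's formula for $\log S$ gives a $B$ such that, for every $\theta$,

$$S(\phi)\le S(\theta)\prod_iP_i(\phi_i)\quad\text{for all }\phi, \tag{3}$$

where $P_i$ is some $B$-factor at $\theta_i$.

**Lemma 2.**

*(i) The reproducing kernel of the cosine polynomials of degree at most $n$ in $L^2(\mathrm dm/R)$ is $\sqrt{R(\theta)R(\phi)}\,D(\theta,\phi)$. Moreover $|D(\theta,\phi)|\le\pi/|\theta-\phi|$, and*

$$\Delta(\theta):=D(\theta,\theta)=T1(\theta)=N+\omega(\theta)+\frac{\sin2\Theta(\theta)}{2\sin\theta}.$$

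*(ii) For $j\in\{0,\frac12\}$, $\theta\in(0,\pi)$ and every $B$-factor $P$ at $\theta$,*

$$T(P\sin^{-j})(\theta)\le(\sin\theta)^{-j}\big(N+\omega(\theta)+C/\sin\theta\big),$$

*where $C$ depends only on $B$.*

### 3.2 A Design Weight and a Dual Weight

Let $I\subseteq[0,\pi]$ be the closed interval of interest and let $O=[0,\pi]\setminus I$. An *edge* is an endpoint of $I$ lying in $(0,\pi)$. Let $r(\theta)$ be the distance to the nearest edge, with $r\equiv\pi$ if there is none. Put $\lambda=1+nr$ and $O_n=O\cap\{r>1/n\}$.

A *cost* is a function $c$, possibly depending on $n$, with $c=1$ on $I$ and $\frac12\le c\le\frac32$. We require it to be smooth on $O$, with $|c^{(j)}|\le C_jr^{-j}$ there and each $C_j$ independent of $n$.

For a bounded function $G$ on $[0,\pi]$ that is Lipschitz near the edges, define

$$Q(\theta,\phi)=\frac1{8\sin^2\frac{\theta-\phi}2}+\frac1{8\sin^2\frac{\theta+\phi}2},\qquad \kappa_G(\phi)=\int_IQ(\theta,\phi)G(\theta)\,\mathrm dm(\theta)\quad(\phi\in O),$$

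$$\mathcal S(G)=\frac1{2\pi^2}\sum_{\text{edges }\theta_0}G(\theta_0),\qquad \mathcal L(G,c)=\int_{O_n}\kappa_G\,\log(2\pi e\,ncr)\,\mathrm dm .$$

On $I\times O$ we have $Q=\frac12(\theta-\phi)^{-2}+O(1)$. Hence, with $\theta_0$ the nearest edge,

$$\kappa_G=\frac{G(\theta_0)}{2\pi r}+O\Big(\log\frac{2\pi}r\Big),\qquad \int_{O_n}\kappa_G\,\mathrm dm=\mathcal S(G)\log n+O(1). \tag{4}$$

The following balance motivates the construction. Dividing the design density on $O$ by $R$ raises the variance term by about $\int\kappa_G\log R$, while the runs on $O$ cost $\int NcG/R$. Near an edge, the sum is smallest at $R\approx2\pi Ncr$.

**Lemma 3.** *Let $c$ be a cost, let $A>0$ and put $b_A(t)=t/(1+A\sqrt t)$. For all large $n$ there is a cosine polynomial $R\ge\frac12$ of degree at most $n$ with the following properties.*

*(i) $R=1+O(\lambda^{-3})$ on $I$, and $R\le2\pi Nc\,(b_A(r)+1/n)$ on $O$.*

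*(ii) Everywhere, $|\omega|\le Cn\lambda^{-3/4}$ and $|\omega'|\le Cn^2\lambda^{-7/4}$. On $I\cap\{r\ge1/n\}$,*

$$\omega\ge\frac1{2\pi r}-C(1+n\lambda^{-2}).$$

*(iii) For each fixed $G$ as above,*

$$\int_IG\omega\,\mathrm dm=\mathcal L(G,c)-\mathcal S(G)\log n+O(1),\qquad \int_OG\,\frac{Nc}R\,\mathrm dm=\mathcal S(G)\log n+O(1).$$

The next lemma supplies the matching lower bound. Its inequality holds at every point, so it applies to discrete designs as well.

**Lemma 4.** *Given $B$, one can choose $A$ so that the following holds for the $R$ of Lemma 3. For all large $n$ there is a function $k:[0,\pi]\to[0,1]$, vanishing on $O$, such that*

$$R(\theta)\,T(kP)(\theta)\le Nc(\theta) \tag{5}$$

*for every $\theta\in[0,\pi]$ and every $B$-factor $P$ at $\theta$, and*

$$\int_I\Big|2\sqrt{kR}\,\Delta-2N-\omega-\frac{1_{\{r>1/n\}}}{2\pi r}\Big|\sqrt{\sin\theta}\,\mathrm dm=O(1). \tag{6}$$

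## 4 EI-Optimal Designs Outside the Region of Interest

Use the angles $\theta_i=\arccos x_i$, and write $m$ also for the product measure. Then $\Omega_C$ becomes $I_1\times\dots\times I_d$. A subscript $i$ refers to the objects of Section 3 for $I_i$. Let $G_i(\theta_i)$ be the integral of $G$ over $\prod_{j\ne i}I_j$ with respect to $m$.

### 4.1 The Minimal EI Value

**Proposition 1.** *Let $u,v$ be any positive $C^2$ functions on $\Omega$, and define $G,H$ with $\sigma^2=uv$. If $c=\prod_ic_i(\theta_i)$ is a product of costs, then*

$$\inf_\nu J_c(\nu)=2N^dH+N^{d-1}\sum_i\mathcal L_i(G_i,c_i)+O(N^{d-1}).$$

**Theorem 1 (Minimal value).** *There is a constant $\gamma'$, given in (14), such that*

$$V_n=H^2n^d\Big(1+\frac\gamma2\,\frac{\log^2n}n+\gamma'\,\frac{\log n}n+O\Big(\frac1n\Big)\Big).$$

*If $\Omega_C=\Omega$, then $\gamma=\gamma'=0$.*

**Corollary 1.** *Let $\rho_C$ be the product arcsine density of $\Omega_C$. The highest efficiency of a design supported in $\Omega_C$ tends to*

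$$\bigg(\frac{\int_{\Omega_C}\sigma\sqrt{f\rho}\,\mathrm dx}{\int_{\Omega_C}\sigma\sqrt{f\rho_C}\,\mathrm dx}\bigg)^2,$$

*which is less than one whenever $\Omega_C\ne\Omega$.*

### 4.2 The Outside Weight

For $0<\alpha<\infty$ let $U_{n,\alpha}=\{x\in\Omega:\operatorname{dist}(x,\Omega_C)>n^{-\alpha}\}$. Let $U_{n,\infty}=\Omega\setminus\Omega_C$.

**Theorem 2 (Outside weight).** *Let $\xi_n$ be EI-optimal, or more generally have efficiency $1-o(\log n/n)$. For every $\alpha\in(0,\infty]$,*

$$\frac n{\log n}\,\xi_n\big|_{U_{n,\alpha}}\longrightarrow\min(\alpha,1)\,\Gamma\quad\text{weakly.}$$

*In particular,*

$$\xi_n(\Omega\setminus\Omega_C)=(\gamma+o(1))\frac{\log n}n .$$

For example, half of the outside weight lies within distance $n^{-1/2}$ of $\Omega_C$ in the limit. A vanishing share of it lies within distance $1/n$. The outside weight therefore does not come from a few points that just overshoot the boundary.

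**Remark 1.** The proof of Proposition 1 uses the explicit design

$$\mathrm d\xi\propto\frac{\sigma\sqrt{f\rho}}{\prod_iR_i}\,\mathrm dx .$$

With all $c_i=1$, it has efficiency $1-O(1/n)$. With $c_i=\frac32$ on $O_i$, it has efficiency $1-O(\log n/n)$ and outside weight $(\frac23\gamma+o(1))\log n/n$. So the tolerance $o(\log n/n)$ in Theorem 2 cannot be relaxed to $O(\log n/n)$.

### 4.3 The Outside Support Points

**Theorem 3 (Support points).** *Let $d=1$. Every EI-optimal design has at least $n\int_U\rho\,\mathrm dx-C\sqrt{n\log n}$ support points in each interval $U\subseteq[-1,1]$.*

The weights thus concentrate on $\Omega_C$, while the support points continue to fill all of $\Omega$.

## 5 Examples

*Example 1.* Let $\sigma$ be constant and let $F$ be uniform on $[0,1]^d$. With $\mathrm B$ the beta function,

$$\int_0^1(1-x^2)^{-1/4}\mathrm dx=\tfrac12\mathrm B(\tfrac12,\tfrac34)=2^{-1/2}\int_0^1\big(x(1-x)\big)^{-1/4}\mathrm dx .$$

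Hence

$$\gamma=\frac d{\pi\,\mathrm B(\frac12,\frac34)}\approx0.133\,d,$$

and the limit in Corollary 1 is exactly $2^{-d}$. An outside weight of about $0.133\,d\log n/n$ lets the optimal design match the best confined design with a fraction $2^{-d}$ of its runs. For $d=1$, that weight is divided among at least $n/2-O(\sqrt{n\log n})$ points.

*Example 2.* Keep this $F$, as in case ii of Example 2 of Li and Deng (2018). Take a logistic model with any nominal predictor and the basis of Section 2, so that $\sigma=1/(2\cosh(\eta/2))$. On the face $x_i=0$, the density of $\Gamma$ is proportional to $\sigma(x)\prod_{j\ne i}(1-x_j^2)^{-1/4}$. For $d=1$,

$$\gamma=\frac{\sigma(0)}{2\pi\int_0^1\sigma(x)(1-x^2)^{-1/4}\mathrm dx}.$$

On $[0,1]^d$ we have $\rho/\rho_C=\prod_i\sqrt{x_i/(1+x_i)}\le2^{-d/2}$. The limiting efficiency of confined designs is therefore at most $2^{-d/2}$, for every link and every nominal predictor allowed in Section 2.

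## 6 Discussion

For rich polynomial models, support points outside the region of interest are necessary for efficiency, and they take little weight. A candidate pool drawn from $F$ alone cannot exceed the efficiency in Corollary 1, however large the pool is. Theorems 2 and 3 suggest keeping candidates throughout $\Omega$ and taking care before deleting points of small weight.

The results concern approximate, locally optimal designs, and they assume the model holds on all of $\Omega$. Since $\log n$ grows slowly, Theorem 2 should not be used as a numerical approximation at low degree.

The proofs use the tensor-product basis and the box shape of $\Omega_C$, though they need no product structure in $v$, $w$ or $f$. We have not treated total-degree bases, curved regions of interest, densities that vanish at the free faces, or Theorem 3 for $d>1$.

## Appendix

### Proof of Lemma 1

Let $\mathsf M=\int gg^T\mathrm d\nu$. If $\mathsf M$ is nonsingular, both suprema in (1) equal $g(x)^T\mathsf M^{-1}g(x)$. If it is singular, some nonzero polynomial vanishes $\nu$-a.e. Then $K_\nu=\infty$ off the zero set of that polynomial, which is $F$-null. This gives the formula for EI. The rest follows by minimizing $\mathrm{EI}(\xi)/t+tN^d\int c\,\mathrm d\xi$. ∎

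### Proof of Lemma 2

(i) Write $R=|E(e^{i\theta})|^2$, where $E$ is a real polynomial of degree at most $n$ with $E(0)>0$ and no zero in the closed unit disc. If $\psi=\sum_ja_j\cos j\theta$, then $\arg E=\frac12\sum_ja_j\sin j\theta$. The integral in (2) maps $\cos j\theta$ to $-\frac j2\cos j\theta$. Hence $\Theta=N\theta-\arg E$.

By Szegő (1975, Theorem 2.6), when $\deg R<2j$ the orthonormal polynomial of degree $j$ for $\mathrm dm/R$ is $\sqrt{2R}\cos(j\theta-\arg E)$. For $j=n$ and $j=n+1$ these are $\sqrt{2R}\cos(\Theta\mp\theta/2)$. Their leading coefficients in $\cos\theta$ have ratio $\frac12$. The Christoffel–Darboux formula and the product-to-sum identities now give the stated kernel. The reproducing property gives $T1=\Delta$.

Put $s=\sin\frac{\theta+\phi}2$. Then $s\ge|\sin\frac{\theta-\phi}2|\ge|\theta-\phi|/\pi$ and $s\ge\frac12\sin\theta$. This proves the bound on $D$. It also gives, with an absolute constant,

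$$D(\theta,\phi)^2=\frac{\sin^2(\Theta(\phi)-\Theta(\theta))}{(\phi-\theta)^2}+O\Big(\frac1{s\,|\phi-\theta|}\Big). \tag{7}$$

(ii) Let $a=\min(\theta,\pi-\theta)$. We first show that

$$\Big|\int_{|\phi-\theta|<a/2}D(\theta,\phi)^2(\phi-\theta)\,\mathrm d\phi\Big|\le C. \tag{8}$$

The error in (7) contributes $O(1)$. The main term contributes the real part of

$$\int_{-a/2}^{a/2}\frac{1-e^{2i\Theta(\theta+t)}e^{-2i\Theta(\theta)}}{2t}\,\mathrm dt .$$

With $z=e^{i\phi}$, the function $e^{2i\Theta(\phi)}=z^{2n+1}E(1/z)/E(z)$ is analytic and bounded by one for $\operatorname{Im}\phi\ge0$. Moving the path to the upper semicircle bounds the integral by $\pi$. This proves (8).

Now let $S=P\sin^{-j}$, and write

$$TS(\theta)-S(\theta)\Delta(\theta)=\int D(\theta,\phi)^2\,\big(S(\phi)-S(\theta)\big)\,\mathrm dm(\phi).$$

On $|\phi-\theta|<a/2$ we have $|S'|\le Ca^{-j-1}$ and $|S''|\le Ca^{-j-2}$. By Taylor's formula, (8) and the bound on $D$, this range contributes $O(a^{-j-1})$.

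On the remaining range, use $D^2\le\pi^2/(\phi-\theta)^2$. We have $S\le Ca^{-j}$ where $\sin\phi\ge a$, and $\int_{\{\sin\phi<a\}}S\le Ca^{1-j}$. So this range also contributes $O(a^{-j-1})$. Since $a\asymp\sin\theta$, the formula for $\Delta$ completes the proof. ∎

### Proof of Lemma 3

If there is no edge, take $R=1$. Assume from now on that there is one.

*Construction.* Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Fix a positive function $b\le b_A(r)$ on $O$ that equals $b_A(r)$ near the edges and has a smooth even periodic extension. Only the corners of $b_A(r)$ at $0$ and $\pi$ need rounding. For a constant $M\ge1$, put

$$R_0=1+2\pi Ncb\,\chi(nr/M)\,1_O .$$

For large $n$ this function is smooth. For $j\ge1$ it satisfies $|R_0^{(j)}|\le C_jn^j(M+nr)^{1-j}$, with $C_j$ independent of $M$.

Let $\zeta$ be a real even Schwartz function whose Fourier transform equals one near $0$ and vanishes outside $(-1,1)$. Define

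$$R(\theta)=\int_{\mathbb R}R_0(\theta-t/n)\,\zeta(t)\,\mathrm dt .$$

This is a cosine polynomial of degree at most $n$. The moments of $\zeta$ of positive order vanish, and $M+nr(\theta)\le(1+|t|)(M+nr(\theta-t/n))$. Taylor's formula with fourth-order remainder therefore gives

$$|(R-R_0)^{(j)}|\le Cn^j(M+nr)^{-3-j},\qquad0\le j\le3. \tag{9}$$

Fix $M$ so large that $|R-R_0|\le\frac12$. Then $R\ge\frac12$, and (i) follows because $2\pi Nc/n\ge\frac32$. We also have $R\asymp\lambda$ on $O$, and

$$|\psi^{(j)}|\le C(n/\lambda)^j\quad(1\le j\le3),\qquad \psi=\log(2\pi ncr)+O\Big(\frac1{nr}+\sqrt r\Big)\ \text{ on }O_n. \tag{10}$$

*Part (ii).* Split (2), and the same integral for $\psi'$, at $|t|=\lambda(\theta)/(2n)$. On the inner part, $\lambda(\theta+t)\ge\lambda(\theta)/2$. By (10) and symmetry, the inner parts are $O(n/\lambda)$ and $O(n^2/\lambda^2)$.

By (10), the integral of $|\psi'|$ over any interval of length $t\le2\pi$ is at most $C\log(2+nt)$. Summing over dyadic ranges of $|t|$, the outer parts are $O(n\log(2\lambda)/\lambda)$ and $O(n^2\log(2\lambda)/\lambda^2)$. This gives the first two bounds.

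For $\theta\in I$ with $r\ge1/n$, split (2) at $|t|=r/2$ instead. By (9), the inner part and the outer term containing $\psi(\theta)$ are $O(n\lambda^{-4})$. Since $\int_I|\psi|=O(1/n)$, the other values of $\psi$ on $\pm I$ contribute $O(1/(nr^2))$. Hence

$$\omega(\theta)=\int_OQ(\theta,\phi)\psi(\phi)\,\mathrm dm(\phi)+O(n\lambda^{-2}). \tag{11}$$

On $O$ we have $\psi\ge1-C\lambda^{-3}$, since $R\asymp\lambda$. Also $\int_OQ\,\mathrm dm\ge1/(2\pi r)-C$. These facts and (11) give the lower bound in (ii).

*Part (iii).* The set $I\cap\{r<1/n\}$ contributes $O(1)$ to $\int_IG\omega\,\mathrm dm$, and so does the error in (11). What remains is the integral of $G(\theta)Q(\theta,\phi)\psi(\phi)$ over $(I\cap\{r\ge1/n\})\times O$.

Replacing this domain by $I\times O_n$ changes the integral by $O(1)$, because $n^{-1}\int_{1/n}^\pi t^{-2}\log(2nt)\,\mathrm dt=O(1)$. Thus

$$\int_IG\omega\,\mathrm dm=\int_{O_n}\kappa_G\psi\,\mathrm dm+O(1),$$

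and (4) and (10) give the first formula.

For the second formula, (10) gives $Nc/R=\big(1+O(\frac1{nr}+\sqrt r)\big)/(2\pi r)$ on $O_n$. On $O\setminus O_n$, which has length $O(1/n)$, we have $Nc/R=O(n)$. ∎

### Proof of Lemma 4

*Step 1: an estimate across an edge.* Let $U$ be an interval at distance $t\ge1/n$ from $\theta$, with an edge between $\theta$ and $U$, possibly at an endpoint of $U$. We claim that

$$\Big|T(P1_U)(\theta)-\int_U\frac{\mathrm d\phi}{2\pi(\phi-\theta)^2}\Big|\le\frac{C_0}{\sqrt t}+\frac C{nt^2}, \tag{12}$$

where $C_0$ depends only on $I$ and $B$, and not on $R$.

In this position, $s$ in (7) is bounded below in terms of $I$. Also $|P-1|\le C|\phi-\theta|$, with a constant depending only on $B$. So up to an error $C_0/\sqrt t$, the difference in (12) equals

$$-\int_U\frac{\cos(2\Theta(\phi)-2\Theta(\theta))}{2\pi(\phi-\theta)^2}\,\mathrm d\phi .$$

By Lemma 3(ii), $\Theta'\ge N/2$ outside at most two intervals of length $O(1/n)$. Those intervals contribute $O(1/(nt^2))$. On the rest, integrate by parts. Since $\int|\Theta''|=O(n)$, the function $1/(\Theta'(\phi)(\phi-\theta)^2)$ has supremum and variation $O(1/(nt^2))$ there. This proves (12).

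We now fix $A=2\pi C_0$, and with it $R$.

*Step 2: definition of $k$.* For $\theta\in I$, let $q(\theta)$ be the distance to the endpoints of $I$. Then $q\le r$ and $q\le\frac\pi2\sin\theta$. Put

$$\tau=\frac1N\Big(\omega-\frac1{2\pi r}\Big),\qquad \varepsilon=(nq)^{-5/4}+\frac1{n\sin\theta}+\frac1{n\sqrt r}.$$

Where $nq\ge1$, Lemma 3(ii) gives

$$\tau\ge-C\varepsilon,\qquad|\tau|\le C(nq)^{-3/4},\qquad|\tau'|\le Cn(nq)^{-7/4}\ \text{a.e.},\qquad\varepsilon\le\frac C{nq}. \tag{13}$$

We choose a large constant $Z$, then a large constant $L$ depending on $Z$. Set $\delta=L/n$ and $I_\delta=I\cap\{q\ge\delta\}$, and define

$$k=(1-\tau-Z\varepsilon)\,1_{I_\delta}.$$

By (13), $0\le\tau+Z\varepsilon\le\frac12$ wherever $q\ge\delta/4$. In particular $0\le k\le1$. In Steps 3 and 4, the constants $C$ do not depend on $Z$ or $L$.

*Step 3: proof of (5) on $O$.* Let $t=r+\delta$, the distance from $\theta$ to $I_\delta$. By (12),

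$$T(kP)(\theta)\le\frac{1+A\sqrt t+C/(nt)}{2\pi t}.$$

By Lemma 3(i), it is enough to show that

$$b_A(r)+\frac1n\le\frac t{1+A\sqrt t+C/(nt)} .$$

The right side is at least $b_A(r+L/n)-C/n$. Since $b_A'$ has a positive lower bound on $[0,\pi]$, the inequality holds for large $L$.

*Step 4: proof of (5) on $I$.* If $q(\theta)<\delta/2$, then $\theta$ is at distance at least $\delta/2$ from $I_\delta$. Hence $R\,T(kP)\le C/\delta\le N$ for large $L$.

Suppose that $q=q(\theta)\ge\delta/2$, and let $W=\{\phi:|\phi-\theta|\le q(nq)^{-1/2}\}$. On $W$ we have

$$q(\phi)\ge q/2,\qquad \varepsilon(\phi)\ge\varepsilon(\theta)/2,\qquad |\tau(\phi)-\tau(\theta)|\le C\varepsilon(\theta).$$

For large $Z$ it follows that $1-k\ge\tau(\theta)+Z\varepsilon(\theta)/3\ge0$ on $W$.

On $W$ we also have $P\ge1-C(nq)^{-1/2}$. Lemmas 2(i) and 3(ii) then give

$$T(P1_W)(\theta)\ge N\big(1-C(nq)^{-1/2}\big)\ge\tfrac34N .$$

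Since $|\tau|(nq)^{-1/2}\le C\varepsilon$, we obtain at $\theta$

$$T\big((1-k)P1_I\big)\ge N\tau+(Z/4-C)N\varepsilon .$$

Lemma 2(ii) gives $TP\le N+\omega+CN\varepsilon$. Applying (12) to the nearest component of $O$ gives $T(P1_O)\ge1/(2\pi r)-CN\varepsilon$, which also holds trivially if $O$ is empty. Subtracting,

$$T(kP)=TP-T(P1_O)-T\big((1-k)P1_I\big)\le N\big(1-(Z/4-C)\varepsilon\big).$$

Since $R\le1+C\varepsilon$, a large $Z$ gives (5).

*Step 5: proof of (6).* On $I_\delta$, (13) gives $\tau^2=O(\varepsilon)$ and $\tau\omega=O(n\varepsilon)$. Therefore

$$2\sqrt{kR}\,\Delta=\big(2-\tau+O(\varepsilon)\big)\big(N+\omega+O(n\varepsilon)\big)=2N+\omega+\frac1{2\pi r}+O(n\varepsilon).$$

We have $\int_{I_\delta}n\varepsilon\sqrt{\sin\theta}\,\mathrm dm=O(1)$. The set $I\setminus I_\delta$ has length $O(1/n)$, and the integrand in (6) is $O(n)$ there. ∎

### Proof of Proposition 1

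On $\Omega_C$ we have $v\,\mathrm dF=(G^2/u)\,\mathrm dm$. The functions $u$ and $(u/G)\prod_i\sqrt{\sin\theta_i}$ are positive and $C^2$ in the angles. Choose $B$ so that (3) holds for both.

Take $R_i$ and $k_i$ from Lemmas 3 and 4, and write $R,k,D,\Delta$ for the products over $i$. Then $K(\theta,\phi)=\sqrt{R(\theta)R(\phi)}\,D(\theta,\phi)$ reproduces $\mathcal P_n$ in $L^2(\mathrm dm/R)$.

We use one expansion three times. Suppose $\int|y_i|\sqrt{\sin\theta_i}\,\mathrm dm=O(n^{1/4})$ for each $i$. Since $G\le C\prod_i\sqrt{\sin\theta_i}$, multiplying out gives

$$\int G\prod_i(N1_{I_i}+y_i)\,\mathrm dm=N^dH+N^{d-1}\sum_i\int G_iy_i\,\mathrm dm+O(N^{d-1}).$$

In each use, the condition on $y_i$ follows from Lemma 3 and (6).

*Lower bound.* Let $\nu$ be any finite measure. For $\theta$ in the interior of $\Omega_C$, use in (1) the polynomial

$$p_\theta(\phi)=\frac{u(\theta)}{G(\theta)}\sqrt{\frac{k(\theta)}{R(\theta)}}\,K(\theta,\phi).$$

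For every $\phi$, (3) and (5) give

$$\int p_\theta(\phi)^2\,v\,\mathrm dF(\theta)=R(\phi)\int D(\phi,\theta)^2u(\theta)k(\theta)\,\mathrm dm(\theta)\le N^du(\phi)c(\phi).$$

The cost term of $J_c$ therefore absorbs the quadratic term in (1), and

$$J_c(\nu)\ge2\int p_\theta(\theta)\,v\,\mathrm dF(\theta)=2\int G\prod_i\sqrt{k_iR_i}\,\Delta_i\,\mathrm dm .$$

By the expansion and (6), the right side equals

$$2N^dH+N^{d-1}\sum_i\Big(\int_{I_i}G_i\omega_i\,\mathrm dm+\mathcal S_i(G_i)\log n\Big)+O(N^{d-1}).$$

By Lemma 3(iii), this is the asserted value.

*Upper bound.* Take $\mathrm d\nu=G\,\mathrm dm/(uR)$. For $p\in\mathcal P_n$, the reproducing property and the Cauchy–Schwarz inequality give

$$p(\theta)^2\le\int p^2\mathrm d\nu\cdot R(\theta)\int D(\theta,\phi)^2\,\frac{u(\phi)}{G(\phi)}\,\mathrm dm(\phi).$$

By (3) and Lemma 2(ii), $K_\nu\le(u/G)\prod_iR_i(N+\omega_i+C/\sin\theta_i)$. Hence

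$$J_c(\nu)\le\int_{\Omega_C}G\prod_iR_i\Big(N+\omega_i+\frac C{\sin\theta_i}\Big)\mathrm dm+\int_\Omega G\prod_i\frac{Nc_i}{R_i}\,\mathrm dm .$$

On $I_i$ we have $R_i=1+O(\lambda_i^{-3})$. Both $n\lambda_i^{-3}$ and $(\sin\theta_i)^{-1/2}$ have bounded integrals. Expanding the two terms therefore gives

$$2N^dH+N^{d-1}\sum_i\Big(\int_{I_i}G_i\omega_i\,\mathrm dm+\int_{O_i}G_i\frac{Nc_i}{R_i}\,\mathrm dm\Big)+O(N^{d-1}).$$

By Lemma 3(iii), this is again the asserted value. ∎

### Proof of Theorem 1

Every nonzero finite measure has the form $tw\xi$. So Lemma 1 and Proposition 1 give

$$V_n=N^d\Big(H+\frac1{2N}\sum_i\mathcal L_i(G_i,1)+O(1/n)\Big)^2 .$$

By Definition 1, $\sum_i\mathcal S_i(G_i)=H\gamma$. By (4), there is a constant $\gamma_0$ such that

$$\sum_i\int_{O_{i,n}}\kappa_{G_i}\,\mathrm dm=H(\gamma\log n+\gamma_0)+O\Big(\frac{\log n}n\Big).$$

Also by (4), $\sum_i\int_{O_{i,n}}\kappa_{G_i}\log r_i\,\mathrm dm=-\frac12H\gamma\log^2n+O(1)$. Thus

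$$\sum_i\mathcal L_i(G_i,1)=H\Big(\frac\gamma2\log^2n+\gamma'\log n\Big)+O(1),\qquad\gamma'=\gamma_0+\gamma\log(2\pi e). \tag{14}$$

Substituting and squaring gives the result. ∎

### Proof of Corollary 1

Map $\Omega_C$ affinely onto the cube, coordinate by coordinate, and apply Theorem 1 with no free faces. The confined minimum is

$$n^d\Big(\int_{\Omega_C}\sigma\sqrt{f\rho_C}\,\mathrm dx\Big)^2\big(1+O(1/n)\big).$$

If $\Omega_C\ne\Omega$, then $\rho<\rho_C$ in the interior of $\Omega_C$. ∎

### Proof of Theorem 2

Fix a coordinate $i$, and let $\Gamma_i$ be the part of $\Gamma$ on the faces orthogonal to that axis. Fix $\varphi\in C^2(\Omega)$ with values in $(0,1)$. With $\chi$ as in the proof of Lemma 3, put

$$\chi_n=\chi(n^\alpha r_i)1_{O_i}\quad(\alpha<\infty),\qquad \chi_n=1_{O_i}\quad(\alpha=\infty).$$

For fixed $|s|\le\frac12$ and large $n$, the function $c=1+s\chi_n$ is a cost in the $i$th coordinate.

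Let $t_n=(\mathrm{EI}(\xi_n)/N^d)^{1/2}$ and $\nu=t_nw\xi_n$. Then $t_n\to H$. By Lemma 1 and the efficiency assumption,

$$J_1(\nu)=\inf J_1+o(N^{d-1}\log n).$$

Write $J^\varphi$ for the functional with $(u,v)$ replaced by $(\varphi u,\varphi v)$. This replaces $G$ by $\varphi G$. We have the identity

$$J_1(\nu)+s\,t_nN^d\int\varphi\chi_n\,\mathrm d\xi_n=J_c^{\varphi}(\nu)+J_1^{1-\varphi}(\nu).$$

Bound both terms on the right from below by Proposition 1. The expansion in that proposition is linear in $G$, so the terms of $\inf J_1$ cancel. What remains is

$$s\,t_nN\int\varphi\chi_n\,\mathrm d\xi_n\ge\int_{O_{i,n}}\kappa_{(\varphi G)_i}\log(1+s\chi_n)\,\mathrm dm-o(\log n).$$

By (4), the integral on the right is

$$\min(\alpha,1)\,\log(1+s)\,H\log n\int\varphi\,\mathrm d\Gamma_i+O(1).$$

Divide by $s\,t_n\log n$ and let $n\to\infty$. Positive $s$ bounds the lower limit, and negative $s$ bounds the upper limit. Letting $s\to0$ gives

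$$\frac n{\log n}\int\varphi\chi_n\,\mathrm d\xi_n\longrightarrow\min(\alpha,1)\int\varphi\,\mathrm d\Gamma_i . \tag{15}$$

Such functions $\varphi$ span $C^2(\Omega)$, so (15) is weak convergence.

It remains to combine the coordinates. For $j\ne i$, the closure of $\{\theta_j\in O_j\}$ is $\Gamma_i$-null. By (15) with $\alpha=\infty$ and the portmanteau theorem, the points with two or more coordinates outside have weight $o(\log n/n)$. Summing (15) over $i$ proves the case $\alpha=\infty$.

At a point where only $\theta_i$ is outside, $\operatorname{dist}(x,\Omega_C)\asymp r_i$. Let $0<\alpha_1<\alpha<\alpha_2<\infty$. For large $n$, the indicator of $U_{n,\alpha}$ at such points lies between $\chi(n^{\alpha_1}r_i)$ and $\chi(n^{\alpha_2}r_i)$. Apply (15), sum over $i$, and let $\alpha_1,\alpha_2\to\alpha$. ∎

### Proof of Theorem 3

Let $\xi$ be optimal, let $\nu=w\xi$, and put $K(x,y)=g(x)^T\mathsf I(\xi)^{-1}g(y)$. The equivalence theorem (Li and Deng 2018, Theorem 3) gives

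$$w(y)\int K(x,y)^2\,v\,\mathrm dF(x)\le V_n\le Cn\quad\text{for all }y\in\Omega .$$

On a fixed interval, polynomials of degree at most $n+1$ satisfy $\|p\|_\infty\le Cn\|p\|_2$ and Markov's inequality $\|p'\|_\infty\le Cn^2\|p\|_\infty$. The first inequality gives $|K|\le Cn^{3/2}$ on $\Omega_C\times\Omega$.

Let $p_n$ be the orthonormal polynomial of degree $n$ for $\nu$. Let $\tilde p$ be $xp_n$ minus its projection on $\mathcal P_n$. The Christoffel–Darboux formula reads

$$X(x,y):=(x-y)K(x,y)=\tilde p(x)p_n(y)-p_n(x)\tilde p(y).$$

Since $X$ is a $2\times2$ determinant,

$$X(x,x')X(y,y')=X(x,y)X(x',y')-X(x,y')X(x',y).$$

We have $\partial_1X(x,x)=K(x,x)\ge1/\nu(\Omega)\ge1/C$. By Markov's inequality, there are $x,x'\in\Omega_C$ with $|X(x,x')|\ge1/(Cn^2)$. The identity then gives $|X|\le Cn^5$ on $\Omega^2$. A second use of Markov's inequality gives

$$p_n(y)^2\le K(y,y)\le Cn^7\quad\text{for all }y\in\Omega .$$

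The monic multiple of $p_n$ minimizes the $L^2(\nu)$ norm among monic polynomials of degree $n$. Comparison with the monic Chebyshev polynomial bounds that norm by $C2^{-n}$. Its supremum on $[-1,1]$ is therefore at most $Cn^{7/2}2^{-n}$. Its zeros are simple and lie in $(-1,1)$.

We now use the theorem of Erdős and Turán (1940). Suppose a monic polynomial of degree $n$ has all its zeros in $[-1,1]$ and is bounded there by $\Lambda2^{-n}$. Then every interval $U\subseteq[-1,1]$ contains $n\int_U\rho\,\mathrm dx+O(\sqrt{n\log\Lambda})$ of its zeros, with an absolute constant. Here $\Lambda=Cn^{7/2}$.

Finally, let $z<z'$ be consecutive zeros of $p_n$. By orthogonality,

$$\int\frac{p_n(x)^2}{(x-z)(x-z')}\,\mathrm d\nu(x)=0 .$$

The integrand is nonnegative outside $(z,z')$ and does not vanish $\nu$-a.e. Hence $(z,z')$ contains a support point of $\xi$, and the theorem follows. ∎
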